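\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\real}{\mathbb R}
\def\E{\mathrm{E}}\def\Prob{\mathrm{P}}\def\Var{\mathrm{Var}}\def\Cov{\mathrm{Cov}}
\def\X{\bm X}\def\Z{\bm Z}\def\W{\bm W}\def\V{\bm V}\def\bS{\bm S}\def\f{\bm f}
\def\bbeta{\bm\beta}\def\bPhi{\bm\Phi}\def\bSigma{\bm\Sigma}\def\bGamma{\bm\Gamma}
\def\A{\mathcal A}\def\I{\mathcal I}\def\C{\mathcal C}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\med}{median}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{\bf Reluctant Interaction Screening\\ below the Error of the Main-Effects Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
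\maketitle

\begin{abstract}
Reluctant interaction modeling fits the main effects first and then screens the interactions for the signal that remains. The guarantee of Lu and Yu (2024) for generalized linear models covers interactions of strength $n^{-\kappa}$ only when they exceed the error $n^{-\rho}$ of the first fit. We show that weaker interactions can still be retained in a single pass, and we determine how much weaker they may be and at what price. With $p=n^a$ well-conditioned main effects, $a>1$, and no sparsity, the limit is
\[
\kappa^\ast=\min\{1/2,\ 2\rho,\ \rho+(2-a)_+/4\}.
\]
For logistic fits, the shortest list that can be guaranteed to contain all pure interactions has order $n^{2\kappa}$ for $\kappa<\rho$, order $p\,n^{2(\kappa-\rho)}$ for $\rho<\kappa<\kappa^\ast$, and order $p^2$ for $\kappa>\kappa^\ast$. In the middle range screening succeeds although no method can estimate the interaction strengths to the corresponding accuracy. For $\kappa<\rho$ we also raise the admissible number $q$ of interactions to the optimal order $\log q\asymp n^{1-2\kappa}$, with fourth moments in place of exponential tails.
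\end{abstract}

\noindent\textbf{\small Keywords:} {\small interaction screening, generalized linear models, minimax lower bounds, information percolation}

\section{Introduction}

A regression with $p$ main effects has $q\asymp p^2$ pairwise interactions, often too many to fit jointly. The reluctant strategy fits the main effects alone, visits each interaction once, and keeps a short list for a final fit. Its justification is a sure screening theorem, which says that the list contains every interaction carrying signal that the main effects cannot express.

Three lines of work bear on such a theorem:
\begin{itemize}
\item Screening. Marginal and conditional likelihood screening are due to \citet{FS} and \citet{BFV}, and screens for interactions include \citet{FKLL}. The reluctant method \texttt{sprinter} was introduced for linear models by \citet{YBT}. Its extension to generalized linear models (GLMs) by \citet{LY} is our starting point.
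\item Bias correction. The effect of a first-stage error can be reduced by debiasing \citep{ZZ,BvdG,CG,BCNZ}. When $p\gg n$, these results need a sparse or approximately sparse nuisance parameter.
\item Dense regression. A dense linear signal is detectable at size $p^{1/4}n^{-1/2}$ \citep{ITV}. Estimating its functionals is much harder when the covariance is unknown \citep{VG,KV,JLu}.
\end{itemize}
The main result of \citet[Theorem 3]{LY} recovers interactions of strength $n^{-\kappa}$ from a first fit with prediction error $n^{-\rho}$. It has two limitations:
\begin{enumerate}
\item It requires $\kappa<\rho$. The noise level in \citet{YBT} likewise contains the full prediction error of the first fit.
\item Its range of dimensions is narrow. For sub-Gaussian main effects it allows at most $\log q=o(n^{(1-2\kappa)/7})$ in linear models and $\log q=o(n^{2(\rho-\kappa)/3})$ in logistic models. Heavier tails give less.
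\end{enumerate}

We replace both by optimal ranges. Apart from sample splitting, we assume nothing about the first fit beyond its prediction error. The paper proceeds as follows:
\begin{enumerate}
\item Section \ref{sec:proposal} shows that, to first order, an error in the first fit can hide only interactions that are correlated with the main effects. There are few of these, because $p$ directions cannot be correlated with most of $p^2$ candidates.
\item Section \ref{sec:alg} gives a one-pass algorithm that finds these interactions and keeps them.
\item Section \ref{sec:theory} proves sure screening up to $\kappa^\ast$ and bounds the length of the list. It then shows that no procedure improves the range of $\kappa$ or the order of the length. Proofs are in the appendices.
\end{enumerate}

\section{Our proposal}\label{sec:proposal}

Let $\X\in\real^p$ be the main effects, one of which may be the constant $1$. Let $\Z\in\real^q$ list the squares and pairwise products of the nonconstant ones. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $|\cdot|$ for the Euclidean norm. The working model is a canonical GLM with loss $\ell(\theta,Y)=b(\theta)-\theta Y$. It need not be correctly specified.

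\subsection{Pure interactions}

Following \citet{LY}, assume that the minimizers
\[
\bbeta^M=\argmin_{\bbeta}\E\,\ell(\X^T\bbeta,Y),\qquad
\gamma_j^M=\argmin_{\gamma}\E\,\ell(\X^T\bbeta^M+Z_j\gamma,Y)
\]
exist and are unique. The residual $R=Y-b'(\X^T\bbeta^M)$ satisfies $\E[\X R]=\bm0$. Put
\[
\psi_j=\E[Z_jR],\qquad \A_\delta=\{j\in[q]:|\psi_j|\ge\delta\}.
\]
In their notation $\psi_j=\Cov_L(Y,Z_j|\X)$, and $\A_{n^{-\kappa}}$ is the set $\A(\kappa)$ of \emph{pure interactions}.

We are given a main-effects fit $\hat\bbeta$ with
\begin{equation}\label{eq:eps}
\|\X^T(\hat\bbeta-\bbeta^M)\|_2\le\varepsilon,\qquad 0<\varepsilon\le1 .
\end{equation}
It is computed from data independent of the $n$ observations used for screening, and all probabilities below are conditional on it.

\begin{remark}
Some such separation is needed when the first fit is arbitrary. Take a linear model with $p=n^{1+2\rho}$ independent signs as main effects and $Y=X_1X_2+N(0,1)$, so that $\bbeta^M=\bm0$. The minimum-norm interpolator has error of order $\sqrt{n/p}=n^{-\rho}$. Its residuals on its own sample all vanish, so they reveal no interaction.
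\end{remark}

\subsection{Exposed interactions}

Screening with $\hat\bbeta$ targets $\bar\psi_j=\E[Z_j\{Y-b'(\X^T\hat\bbeta)\}]$ instead of $\psi_j$. Define
\[
\omega=b''(\X^T\hat\bbeta),\qquad \bPhi_j=\E[Z_j\,\omega\X]\in\real^p,
\]
and call $|\bPhi_j|$ the \emph{exposure} of $Z_j$. Throughout, $K\ge1$ is a constant.

\begin{condition}\label{c:mom}
The function $b$ is convex, $b'$ is $K$-Lipschitz, $\|R\|_4\le K$, and $\|Z_j\|_4\le K$ for all $j$.
\end{condition}

\begin{condition}\label{c:design}
The function $b''$ is $K$-Lipschitz, and $K^{-1}|\bm u|\le\|\X^T\bm u\|_2\le\|\X^T\bm u\|_4\le K|\bm u|$ for all $\bm u\in\real^p$.
\end{condition}

The tail assumption of \citet{LY} implies the bound on $Z_j$, whatever the tail exponent. The bound on $R$ is automatic in logistic regression, and in general it follows from bounded fourth moments of $Y$ and $\X^T\bbeta^M$. Condition \ref{c:design} is an additional assumption, used only to go beyond $\kappa<\rho$.

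Let $\bSigma_{\Z|\X}$ be the second moment matrix of the residual of $\Z$ after linear projection on $\X$, and set
\[
\Lambda=\max\{1,\ \lambda_{\max}(\bSigma_{\Z|\X}),\ \lambda_{\max}(\Cov\,\Z)\}.
\]
For example, $\Lambda=O(1)$ for an intercept and centered Gaussian main effects with bounded spectrum.

\begin{thm}\label{t:pop}
Under Condition \ref{c:mom}, $\sum_j\psi_j^2\le K^2\lambda_{\max}(\bSigma_{\Z|\X})$. If Condition \ref{c:design} also holds, then for a constant $C=C(K)$,
\[
|\bar\psi_j-\psi_j|\le K\varepsilon|\bPhi_j|+C\varepsilon^2\quad(j\in[q]),
\qquad \sum_{j=1}^q|\bPhi_j|^2\le C\Lambda p .
\]
\end{thm}
\begin{proof}See Appendix \ref{a:pop}.\end{proof}

Thus all but $C\Lambda p/\nu^2$ interactions have exposure at most $\nu$, and their bias is $O(\varepsilon\nu+\varepsilon^2)$. We propose to keep the exceptions regardless of their scores. To find them we need only the length of $\bPhi_j$, which can be estimated without inverting a covariance matrix, even when $p$ is much larger than $n$.

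\section{The guarded \texttt{sprinter} algorithm}\label{sec:alg}

Fix an odd integer $L\le n/2$ and put $\lambda=\sqrt{L/n}$. Take disjoint batches $\mathcal B_1,\dots,\mathcal B_L$ of $n_0=\lfloor n/L\rfloor$ screening observations each.

\begin{algorithm}[H]
\caption{guarded \texttt{sprinter}}\label{alg}
\begin{algorithmic}
\Require thresholds $\eta>0$ and $\nu\in(0,\infty]$.
\State \textbf{Step 1}: Obtain $\hat\bbeta$ from separate data, by any method.
\State \textbf{Step 2}: For each $j\in[q]$, compute the score
\[
\hat\psi_j=\med_{l\in[L]}\ \frac1{n_0}\sum_{i\in\mathcal B_l}Z_{ij}\{Y_i-b'(\X_i^T\hat\bbeta)\}.
\]
\State \textbf{Step 3}: If $\nu<\infty$, also estimate the squared exposure by
\[
\hat T_j=\med_{l\in[L]}\ \frac1{n_0(n_0-1)}\sum_{i\ne i'\in\mathcal B_l}Z_{ij}Z_{i'j}\,\omega_i\omega_{i'}\X_i^T\X_{i'} .
\]
\State \Return $\hat\I=\{j:|\hat\psi_j|>\eta\}\cup\{j:\hat T_j>\nu^2\}$, the second set being empty if $\nu=\infty$.
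\end{algorithmic}
\end{algorithm}

The numbers $\omega_i\omega_{i'}\X_i^T\X_{i'}$ are computed once. Each interaction then costs $O(n^2/L)$ operations, or $O(n)$ if $\nu=\infty$. The algorithm therefore makes one pass over the interactions, and its time is quadratic in $p$. The list can be passed to the refitting step of \citet{LY}.

To estimate $\gamma_j^M$ as well, let $\hat\gamma_j$ be the median over $l$ of a minimizer in $\gamma$ of $\sum_{i\in\mathcal B_l}\ell(\X_i^T\hat\bbeta+Z_{ij}\gamma,Y_i)$. A batch with no minimizer contributes $0$.

Medians over batches go back to \citet{NY}, and \citet{JL} apply them to $U$-statistics. The statistic in Step 3 is of the kind used for global testing by \citet{CQ} and \citet{GC}. The union of two screens recalls double selection \citep{BCH}. There the second screen chooses control variables, while here it chooses candidates whose scores cannot be trusted.

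\section{Theoretical analysis}\label{sec:theory}

We first show that $\hat\I$ contains the pure interactions, then bound its size, and finally compare both results with what any procedure can achieve.

\subsection{Selection consistency}

The next condition is the curvature assumption of \citet{LY}. It is needed only for $\hat\gamma_j$.

\begin{condition}\label{c:curv}
There is $d\in(0,1]$ such that, for all $j$ and $|x|\le d$, we have $|\gamma_j^M|\le K$ and
\[
\E\,\ell(\X^T\bbeta^M+Z_j(\gamma_j^M+x),Y)-\E\,\ell(\X^T\bbeta^M+Z_j\gamma_j^M,Y)\ge x^2/K .
\]
\end{condition}

\begin{thm}[Selection consistency]\label{t:main}
Assume \eqref{eq:eps} and Condition \ref{c:mom}, and take $\eta=\delta/2$. There is $C=C(K)$ such that each of the following holds with probability at least $1-2qe^{-L/8}$.
\begin{enumerate}
\item[S1.] If Condition \ref{c:curv} holds with $d\ge C(\lambda+\varepsilon)$, then $\max_j|\hat\gamma_j-\gamma_j^M|\le C(\lambda+\varepsilon)$.
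\item[S2.] If $\nu=\infty$ and $\delta\ge C(\lambda+\varepsilon)$, then $\A_\delta\subseteq\hat\I$.
\item[S3.] If Condition \ref{c:design} holds, $\nu\ge Cp^{1/4}\lambda$ and $\delta\ge C(\lambda+\varepsilon^2+\varepsilon\nu)$, then $\A_\delta\subseteq\hat\I$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{a:main}.\end{proof}

Let $\delta=n^{-\kappa}$ and $\varepsilon=n^{-\rho}$ with $0<\rho\le1/2$. Statements S1 and S2 correspond to the two parts of Theorem 3 of \citet{LY}. For $0<\kappa<\rho$, take $L$ to be a small multiple of $n^{1-2\kappa}$. The failure probability is then $2q\exp(-cn^{1-2\kappa})$, so $\log q$ may be a small multiple of $n^{1-2\kappa}$. The exponent no longer depends on $\rho$ or on the tails. This gain uses only the medians.

Statement S3 is the new phenomenon. Take $L$ to be the least odd integer above $16\log q$. Then S2 and S3 give sure screening, with probability at least $1-2/q$, as soon as
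\begin{equation}\label{eq:level}
\delta\ \gtrsim\ \sqrt{\frac{\log p}{n}}+\varepsilon^2+\varepsilon\min\Big\{1,\ p^{1/4}\sqrt{\frac{\log p}{n}}\Big\}.
\end{equation}
For $p=n^a$ this covers every $\kappa<\kappa^\ast$. With $p=n^{1.2}$ and $\rho=1/4$, for instance, the range grows from $\kappa<0.25$ to $\kappa<0.45$.

\subsection{Size of the selected set}

\begin{thm}\label{t:size}
The events in Theorem \ref{t:main} can be chosen so that, for a constant $C'=C'(K)$,
\[
|\hat\I|\le C'\lambda_{\max}(\bSigma_{\Z|\X})\,\delta^{-2}\ \text{ in S2},\qquad
|\hat\I|\le C'\Lambda\,(\delta^{-2}+p\,\nu^{-2})\ \text{ in S3}.
\]
\end{thm}
\begin{proof}See Appendix \ref{a:main}.\end{proof}

The first bound has the order found in Theorem 4 of \citet{LY}. With $\nu\asymp\delta/\varepsilon$, the second has order $\Lambda(1+p\varepsilon^2)/\delta^2$.

Both parts of $\hat\I$ are upper level sets. Hence one may instead keep the $N$ largest values of each statistic, for any $N$ above the size bound. If $\Lambda=O(1)$ and $p=n^a$, the choice $N=\lceil n\sqrt p\,\rceil$ covers all $\kappa<\kappa^\ast$ without knowledge of $\kappa$ or $\rho$.

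\begin{remark}\label{r:l1}
More information about Step 1 helps in any dimension. Suppose that $|\hat\bbeta-\bbeta^M|_1\le\varepsilon_1$. Replace $\hat T_j$ by $|\hat\bPhi_j|_\infty^2$, where $\hat\bPhi_j$ is the coordinatewise median of the batch means of $Z_j\omega\X$. Then S3 and its size bound hold for $\nu\ge C\lambda$ and $\delta\ge C(\lambda+\varepsilon^2+\varepsilon_1\nu)$, with failure probability $(p+1)qe^{-L/8}$; see Appendix \ref{a:main}. For a fit with the usual lasso rates $\varepsilon^2\asymp s\lambda^2$ and $\varepsilon_1\asymp s\lambda$, this gives $\kappa<2\rho$ whenever $\log q=o(n^{1-2\kappa})$. The cost rises to $O(np)$ per interaction.
\end{remark}

\subsection{Optimality}

As in the structure-agnostic framework of \citet{BKW}, we treat the first fit as part of the problem. Let $\C$ be the class of pairs $(P,\hat\bbeta)$, with $P$ a law of $(\X,Y)$, for which $Y$ is binary, $b(\theta)=\log(1+e^\theta)$, $\X$ contains an intercept, $\Lambda\le K$, and \eqref{eq:eps} and Conditions \ref{c:mom} and \ref{c:design} hold. A procedure is any possibly randomized function of $\hat\bbeta$ and $n$ observations from $P$. Let $N^\ast(\delta)$ be the least $N$ for which some procedure satisfies
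\[
\Prob\big[\A_\delta\subseteq\hat\I\text{ and }|\hat\I|\le N\big]\ge0.9\qquad\text{for all }(P,\hat\bbeta)\in\C .
\]

\begin{thm}[Lower bounds]\label{t:low}
For each $a>1$ there are $K_0,c>0$ such that the following hold for $K\ge K_0$, all large $n$, $p\ge n^a$, $0<\varepsilon\le1$ and $n^{-1/2}\le\delta\le c$.
\begin{enumerate}
\item[S1.] $N^\ast(\delta)\ge c\max\{\delta^{-2},\ q\,e^{-5n\delta^2}\}$.
\item[S2.] If $\delta\le c\,(\varepsilon^2+\varepsilon\min\{1,p^{1/4}n^{-1/2}\})$, then $N^\ast(\delta)\ge cq$.
\item[S3.] If $\delta\le c\,\varepsilon$, then $N^\ast(\delta)\ge c\,p\,\varepsilon^2/\delta^2$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{a:low}.\end{proof}

By S1, a list of length $q^{0.99}$ already requires $\log q=O(n\delta^2)$, so the range of dimensions found above is optimal. By S2, the other terms of \eqref{eq:level} are necessary, up to the logarithm in the last one. Since $N^\ast$ is nonincreasing, S1 also gives $N^\ast(\delta)\asymp q$ for $\delta\le n^{-1/2}$. Combining Theorems \ref{t:main}--\ref{t:low} gives the following.

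\begin{cor}\label{cor}
Fix $a>1$, $0<\rho\le1/2$ and $K\ge K_0$. Let $p=\lceil n^a\rceil$, $\varepsilon=n^{-\rho}$ and $\kappa^\ast=\min\{1/2,2\rho,\rho+(2-a)_+/4\}$. Then
\[
N^\ast(n^{-\kappa})\asymp
\begin{cases}
n^{2\kappa}&\text{if }0<\kappa<\rho,\\
p\,n^{2(\kappa-\rho)}&\text{if }\rho<\kappa<\kappa^\ast,\\
p^2&\text{if }\kappa>\kappa^\ast,
\end{cases}
\]
and Algorithm \ref{alg} attains the first two orders.
\end{cor}

The middle range is nonempty exactly when $a<2$ and $\rho<1/2$. Its lists have length $o(n\sqrt p)=o(q^{3/4})$.

This range cannot be reached by proving uniform consistency first, with or without a bias correction. If all $\psi_j$ could be estimated within $n^{-\kappa}/4$ with probability $0.9$ on $\C$, thresholding would give a list of length $O(n^{2\kappa})$ by Theorem \ref{t:pop}. Corollary \ref{cor} excludes this for $\kappa>\rho$.

The class $\C$, like the upper bounds, does not require the true logit to be quadratic in $\X$. The constructions that give the limits $1/2$ and $\rho+(2-a)_+/4$ do have quadratic logits. Hence $\kappa^\ast$ is also sharp in that submodel whenever $\kappa^\ast<2\rho$.

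\section{Conclusion}

The error of the main-effects fit limits how well interactions can be estimated, but for $p=n^a$ with $1<a<2$ screening can go below it. Keeping the exposed interactions gives the optimal range of signal strengths and the optimal order of list length. Our lower bounds do not cover $p\le n^{1+o(1)}$. We also do not know whether the limit $2\rho$ and the middle list length remain optimal when the logit is exactly quadratic.

\appendix
\section*{Appendices}
Appendix \ref{a:proofs} proves the theorems. The four lemmas used for the lower bounds are stated and proved in Appendix \ref{a:lem}.

\section{Main proofs}\label{a:proofs}

\subsection{Proof of Theorem \ref{t:pop}}\label{a:pop}

By the Cauchy--Schwarz inequality, any random vector $\bm U$ and scalar $H$ satisfy
\begin{equation}\label{eq:bessel}
|\E[\bm UH]|^2\le\lambda_{\max}(\E\,\bm U\bm U^T)\,\E H^2 .
\end{equation}
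Since $\E[\X R]=\bm0$, the first claim follows on taking $H=R$ and $\bm U$ equal to the residual of $\Z$ on $\X$.

Let $\bm u=\bbeta^M-\hat\bbeta$ and $\Delta=\X^T\bm u$. Condition \ref{c:design} gives $|\bm u|\le K\varepsilon$ and $\|\Delta\|_4\le K^2\varepsilon$. Expanding $b'$ at $\X^T\hat\bbeta$,
\begin{equation}\label{eq:bias}
|\bar\psi_j-\psi_j-\bPhi_j^T\bm u|\le\tfrac K2\,\E[|Z_j|\Delta^2]\le K^6\varepsilon^2 ,
\end{equation}
which proves the second claim.

Finally, $\Phi_{jk}=\Cov(Z_j,\omega X_k)+\E Z_j\,\E[\omega X_k]$ and $0\le\omega\le K$. By \eqref{eq:bessel}, $\sum_j\Cov(Z_j,\omega X_k)^2\le\Lambda K^4$ for each $k$, and $|\E[\omega\X]|^2\le K^4$. Also $|\E\Z|^2\le\|\E\X\X^T\|_F^2\le K^4p$. Hence $\sum_j|\bPhi_j|^2\le2\Lambda K^4p+2K^8p$. \qed

\subsection{Proof of Theorems \ref{t:main} and \ref{t:size}}\label{a:main}

Suppose that each of $L$ independent statistics lies in a fixed interval with probability at least $3/4$. By Hoeffding's inequality, their median lies there with probability at least $1-e^{-L/8}$. We use this with Markov's inequality in each batch and a union bound over $j$. Note that $1/n_0\le2\lambda^2$. The constants $C_i$ depend only on $K$.

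\emph{Statement S2.} Replacing $\hat\bbeta$ by $\bbeta^M$ changes a batch score by at most $K\E|Z_j\Delta|\le K^2\varepsilon$ in $L^1$. Since $\|Z_jR\|_2\le K^2$, each batch score is within $K^2(2\lambda+\varepsilon)$ of $\psi_j$ in $L^1$. So with the stated probability
\[
\max_j|\hat\psi_j-\psi_j|\le4K^2(2\lambda+\varepsilon)\le\delta/4 .
\]
Then $\A_\delta\subseteq\hat\I\subseteq\A_{\delta/4}$, and Theorem \ref{t:pop} bounds $|\A_{\delta/4}|$.

\emph{Statement S1.} Let $x=C(\lambda+\varepsilon)\le d$ and $g_\gamma=Z_j\{Y-b'(\X^T\bbeta^M+Z_j\gamma)\}$. Convexity and Condition \ref{c:curv} give $\E g_\gamma\le-x/K$ at $\gamma=\gamma_j^M+x$, and $\E g_\gamma\ge x/K$ at $\gamma=\gamma_j^M-x$. At both points $\|g_\gamma\|_2\le K^2+K^3(K+1)$. As before, the batch score computed with $\hat\bbeta$ is within $C_1(\lambda+\varepsilon)$ of $\E g_\gamma$ in $L^1$. If $C>8KC_1$, both batch scores have the sign of $\E g_\gamma$ with probability at least $3/4$. The convex batch loss then has a minimizer, and all its minimizers are within $x$ of $\gamma_j^M$.

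\emph{Statement S3.} Let $\bm U=Z_j\omega\X$ and $\bm\Omega=\E\,\bm U\bm U^T$. For a unit vector $\bm e$ we have $\|\bm e^T\bm U\|_2\le K\|Z_j\|_4\|\bm e^T\X\|_4\le K^3$, so $\lambda_{\max}(\bm\Omega)\le K^6$. The batch statistic in Step 3 is a $U$-statistic with kernel $\bm U_i^T\bm U_{i'}$. Its mean is $|\bPhi_j|^2$, and its variance is at most
\[
\frac{4\bPhi_j^T\bm\Omega\bPhi_j}{n_0}+\frac{2\tr\bm\Omega^2}{n_0(n_0-1)}
\le C_2(\lambda^2|\bPhi_j|^2+p\lambda^4).
\]
The summands in Step 2 have mean $\bar\psi_j$ and $L^2$ norm at most $K(K+K^3)$. So with probability at least $1-2qe^{-L/8}$, for all $j$,
\[
|\hat\psi_j-\bar\psi_j|\le C_3\lambda,\qquad
\big|\hat T_j-|\bPhi_j|^2\big|\le\tfrac12|\bPhi_j|^2+C_3\sqrt p\,\lambda^2\le\tfrac12|\bPhi_j|^2+\tfrac12\nu^2 .
\]

If $\hat T_j>\nu^2$, then $j\in\hat\I$ and $|\bPhi_j|^2\ge\nu^2/3$. By Theorem \ref{t:pop} there are at most $C_4\Lambda p/\nu^2$ such indices.

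If $\hat T_j\le\nu^2$, then $|\bPhi_j|\le2\nu$, and Theorem \ref{t:pop} gives $|\hat\psi_j-\psi_j|\le C_5(\lambda+\varepsilon\nu+\varepsilon^2)\le\delta/4$. Such an index is selected if it lies in $\A_\delta$, and only if it lies in $\A_{\delta/4}$. This proves the inclusion and the size bound.

\emph{Remark \ref{r:l1}.} A union bound over all coordinates gives $|\hat\bPhi_j-\bPhi_j|_\infty\le C_6\lambda\le\nu/2$. So an index with $\hat T_j>\nu^2$ has $|\bPhi_j|\ge\nu/2$, and every other index has $|\bPhi_j^T\bm u|\le2\nu\varepsilon_1$. Conclude from \eqref{eq:bias} as above. \qed

\subsection{Proof of Theorem \ref{t:low}}\label{a:low}

From here on, constants depend only on $a$. Fix an integer $r>1/(a-1)$ and put $\tau=1/(8r)$.

In every construction $\E Y=1/3$, and we write $y=Y-1/3$. The given fit is the constant $\X^T\hat\bbeta=\theta_0=-\log2$, at which $b'=1/3$, $b''=2/9$ and $b'''=2/27$. The design is
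\begin{equation}\label{eq:design}
\X=(1,\bS,\W),\qquad \W=\bm G+\V\f .
\end{equation}
Here $\bS$ consists of $\lfloor p/2\rfloor$ independent uniform signs, $\f$ is a centered latent vector with covariance $\bGamma$, and $\V$ is a loading matrix. The vector $\bm G$ is standard Gaussian, of dimension $p_1\ge p/3$, and is independent of $(Y,\bS,\f)$.

The letter $z$ denotes a product of two distinct coordinates of $\bS$, and $\psi_z$ is its strength. There are at least $cq$ such interactions. We use the Khintchine bound $\E|\sum_{i\le m}\sigma_i|\ge\sqrt{m/3}$ for independent uniform signs $\sigma_i$.

\paragraph{Reduction to testing.} Take a procedure attaining $N^\ast=N^\ast(\delta)$, and replace its output by $\emptyset$ whenever it is longer than $N^\ast$. Let $J_1,\dots,J_D$ be disjoint sets of $m$ interactions. Let $Q_g$ be the law of the sample under a prior that gives mass at least $0.99$ to members of $\C$ with $J_g\subseteq\A_\delta$. Suppose that one law $Q_0$ is within total variation distance $1/4$ of every $Q_g$. Then $Q_0(J_g\subseteq\hat\I)\ge0.89-0.25$, and so
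\begin{equation}\label{eq:red}
N^\ast\ge\E_{Q_0}|\hat\I|\ge Dm/2 .
\end{equation}

\paragraph{Statement S1.} Take $\W=\bm G$. Let $z_1,\dots,z_m$ use disjoint pairs of signs, where $m=\lfloor1/(48\delta^2)\rfloor\le n$. Set $\E[y|\X]=\frac14\sgn(z_1+\dots+z_m)$, with $\sgn0=0$. Then $\E[\X y]=\bm0$, so $\bbeta^M=\hat\bbeta$, and the model is in $\C$ by Lemma \ref{l:class}. Each $z_i$ has strength at least $1/(4\sqrt{3m})\ge\delta$. Hence $N^\ast\ge m$.

Next let $Q_z$ and $Q_0$ be the sample laws for $\E[y|\X]=\delta z$ and $\E[y|\X]=0$. Under $Q_z$ we have $\bbeta^M=\hat\bbeta$ and $\psi_z=\delta$. The likelihood ratio has second moment $(1+9\delta^2/2)^n$ under $Q_0$. By the Cauchy--Schwarz inequality, $Q_0(z\in\hat\I)\ge0.81e^{-5n\delta^2}$. Summing over $z$ completes S1.

\medskip
In the three remaining constructions $Y$ is independent of $\bS$. The parameter $t$ is at most a small multiple of $\varepsilon$, so that Lemma \ref{l:exp} gives \eqref{eq:eps}.

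\paragraph{Statement S2, one factor.} This construction hides a product of two undetectable effects, as in \citet{CG}. Put $h=\frac15\min\{1,p^{1/4}n^{-1/2}\}$, and let $t$ be a small multiple of $\min\{\varepsilon,h\}$. Under $Q_z$ there is one factor $f=ty+hz$, whose loading vector $\bm v$ is uniform on $\{\pm p_1^{-1/2}\}^{p_1}$. Under $Q_0$, $\W=\bm G$. With $\bm v'$ an independent copy of $\bm v$,
\[
1+\chi^2(Q_z\|Q_0)=\E\exp\Big(\bm v^T\bm v'\sum_{i\le n}f_i^2\Big)
\le\exp\Big\{\frac{(4nh^2)^2}{2p_1}\Big\}\le e^{24/625}.
\]
So the total variation distance is below $1/4$.

Lemma \ref{l:class} applies with $\bm B$ empty, grouping $f$ with the two signs in $z$. By Bayes' rule the true logit is affine in $(\W,z)$. By \eqref{eq:first},
\[
\psi_z=-\tfrac29\,th/(1+\E f^2)+O(t^2).
\]
Hence \eqref{eq:red}, with $m=1$, gives $N^\ast\ge cq$ whenever $\delta\le c\,h\min\{\varepsilon,h\}$.

\paragraph{Statement S2, a chain of factors.} For $\zeta\in[-1,1]$ and $\bm x\in\{\pm1\}^r$ let
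\[
\pi_\zeta(\bm x)=1+\tau\Big(\zeta x_1+\sum_{k<r}x_kx_{k+1}\Big).
\]
For $\zeta,\zeta',\xi\in[-1,1]$, the \emph{chain} with parameters $(\zeta,\zeta',\xi)$ is the law on $\{\pm1\}^{2r}$ with density
\begin{equation}\label{eq:chain}
\pi_\zeta(f_1,\dots,f_r)\,\pi_{\zeta'}(f_{2r},\dots,f_{r+1})+\tau\xi f_rf_{r+1}
\end{equation}
relative to the uniform law. This density lies in $[1/2,3/2]$. Its moments are the coefficients of the corresponding monomials.

Choose $2r$ disjoint blocks of $p_0=\lfloor p_1/(2r)\rfloor$ coordinates of $\W$. A factor with index $k$ has independent uniform loadings $\pm p_0^{-1/2}$ on block $k$, and zero loadings elsewhere. Let $\bm T_k$ be the $k\times k$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $\tau$. The cofactor formula gives
\begin{equation}\label{eq:corner}
(\bm T_k^{-1})_{k1}=(-\tau)^{k-1}/\det\bm T_k\ne0 .
\end{equation}

Given $(Y,\bS)$, let $\f$ be the chain with parameters $(ty,ty,z)$ under $Q_z$, and $(ty,ty,0)$ under $Q_0$. Apply Lemma \ref{l:chain} conditionally on all $(Y_i,\bS_i)$. With Pinsker's inequality, it shows that the total variation distance tends to zero. Lemma \ref{l:class} applies with $\bm B$ empty, grouping $\f$ with the two signs in $z$.

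In the notation of Lemma \ref{l:exp}, we have $\V^T\V=\bm I$, $\E[z\f]=\bm0$, $\bm w=\tau(\bm e_1+\bm e_{2r})$ and
\[
\bm I+\bGamma=\mathrm{diag}(\bm T_r,\bm T_r)+O(t^2).
\]
Thus $\Delta_1=t\,\bm x^T(\f+\V^T\bm G)$ with $\bm x=(\bm I+\bGamma)^{-1}\bm w$. Both $x_r$ and $x_{r+1}$ equal $\tau(\bm T_r^{-1})_{r1}+O(t^2)$. The only nonzero entries of $\E[z\f\f^T]$ are those for $f_rf_{r+1}$, and they equal $\tau$. So \eqref{eq:second} gives
\[
\psi_z=-\tfrac2{27}\,\tau t^2x_rx_{r+1}+O(t^3).
\]
Take $t$ to be a small multiple of $\varepsilon$. By \eqref{eq:corner} and \eqref{eq:red}, there is $c_0>0$ such that $N^\ast\ge cq$ whenever $\delta\le c_0\varepsilon^2$. Since $\varepsilon h\le\varepsilon^2+h\min\{\varepsilon,h\}$, the two constructions together prove S2.

\paragraph{Statement S3.} We may assume $\delta>c_0\varepsilon^2$. Otherwise $N^\ast\ge cq$, which suffices because $p\varepsilon^2/\delta^2\le pn$.

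Let $m\le n$ be a power of two, chosen below. Let $D$ be the largest multiple of $m$ not exceeding $c_1p_0$, for a small constant $c_1$. Then $D\asymp p$. Take disjoint subvectors $\bm A,\bm B$ of $\bS$, each of length $D$. Let $\bm H$ be a $D\times D$ block diagonal matrix with $m\times m$ Hadamard blocks, and put
\[
s_g=\sgn(\bm H\bm B)_g,\qquad \zeta_g=A_gs_g,\qquad J_g=\{A_gB_l:H_{gl}\ne0\},\qquad g\in[D].
\]
For $z\in J_g$ we have $|\E z\zeta_g|=\E|(\bm H\bm B)_g|/m\ge(3m)^{-1/2}$, and $\E z\zeta_{g'}=0$ for $g'\ne g$.

The $s_g$ are centered and pairwise uncorrelated. For different Hadamard blocks this follows from independence. Within a block, two rows agree in half of their positions, so $s_gs_{g'}=\sgn(U^2-U'^2)$ for independent and identically distributed $U,U'$.

The latent vector consists of one left half $(f_1,\dots,f_r)$ and $D$ right halves $(f^g_{2r},\dots,f^g_{r+1})$. Under $Q_0$ these are independent given $(Y,\bS)$, with densities $\pi_{ty}$ and $\pi_{\zeta_g}$. Under $Q_g$ the left half and the $g$th right half instead form the chain with parameters $(ty,\zeta_g,1)$. Every factor has its own independent loadings on the block given by its lower index.

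Condition on all $(Y_i,\bS_i)$. The laws $Q_g$ and $Q_0$ arise from the two laws in Lemma \ref{l:chain} by adding the same independent array, namely the contribution of the other right halves. Their total variation distance therefore tends to zero, uniformly in $g$.

We next check membership in $\C$. For a $p_0\times D$ matrix $\bm\Xi$ of independent uniform signs and any $x\ge0$,
\[
\|p_0^{-1}\bm\Xi^T\bm\Xi-\bm I\|_{\rm op}\le C\max\{e,e^2\},\qquad e=(\sqrt D+x)/\sqrt{p_0},
\]
with probability at least $1-2\exp(-x^2)$ \citep[Theorem 4.6.1]{Ver}. Apply this to each of the $r$ right blocks. If $c_1$ is small enough, then with prior probability at least $0.99$, $\|\V^T\V-\bm I\|_{\rm op}$ is below any prescribed constant. Fix such a $\V$.

Given $\bm B$, the vectors $(A_{g'},\f^{g'})$ are independent and centered, where the left half is included in the one with $g'=g$. The only conditional second moments that depend on $\bm B$ are $\E[A_{g'}f^{g'}_{2r}|\bm B]=\tau s_{g'}$. These are uncorrelated, so Lemma \ref{l:class} applies.

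Finally we compute $\psi_z$ for $z\in J_g$. Here $\bm w=\tau\bm e_1$. The vector $\E[z\f]$ has one nonzero entry, equal to $\tau\E z\zeta_g$, at the position of $f^g_{2r}$. The matrix $\bm I+\bGamma$ is block diagonal, and its block for the joined chain is $\bm T_{2r}$. By \eqref{eq:corner} and the choice of $c_1$, the entry of $\{(\V^T\V)^{-1}+\bGamma\}^{-1}$ that links $f_1$ to $f^g_{2r}$ is bounded away from zero. So \eqref{eq:first} gives
\[
|\psi_z|\ge c_2t/\sqrt m-Ct^2
\]
for a constant $c_2\in(0,1]$.

Take $t$ to be a multiple of $\varepsilon$ so small that $Ct^2\le c_0\varepsilon^2<\delta$. Let $m$ be the largest power of two not exceeding $(c_2t/2\delta)^2$. It exists because $\delta\le c\varepsilon$, and it is at most $n$ because $\delta\ge n^{-1/2}$. Then $J_g\subseteq\A_\delta$, and \eqref{eq:red} gives $N^\ast\ge Dm/2\ge c\,p\varepsilon^2/\delta^2$. \qed

\section{Technical lemmas}\label{a:lem}

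\begin{lem}\label{l:class}
In \eqref{eq:design}, suppose that $|f_k|\le1$ for all $k$, $\|\V\|_{\rm op}\le2$ and $\E[\bS\f^T]=\bm0$. Let $\bm B$ be a possibly empty subvector of $\bS$, and let $\bm U$ collect the other coordinates of $(\bS,\f,\bm G)$. Suppose that, given $\bm B$, the vector $\bm U$ splits into independent centered groups of at most $2r+2$ coordinates. Suppose also that the entries of $\E[\bm U\bm U^T|\bm B]$ on and above the diagonal are pairwise uncorrelated. Then, for binary $Y$ and logistic $b$, Conditions \ref{c:mom} and \ref{c:design} and the bound $\Lambda\le K$ hold for all $K\ge K_0(r)$. Moreover $\E\X\X^T\succeq\bm I$.
\end{lem}
\noindent In each construction $\E[\f|Y,\bS]$ is an even function of $\bS$, so $\E[\bS\f^T]=\bm0$ holds.
\begin{proof}
We have $\E\X\X^T=\mathrm{diag}(1,\bm I,\bm I+\V\bGamma\V^T)\succeq\bm I$. Linear forms in $\bm B$ are sub-Gaussian by Hoeffding's lemma, and so are linear forms in $\bm U$ given $\bm B$. The vector $(\bS,\W)$ is the image of $(\bm B,\bm U)$ under a linear map of bounded norm. Hence $\|\X^T\bm u\|_8\le C|\bm u|$, which gives both conditions.

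Because there is an intercept, $\bSigma_{\Z|\X}\preceq\Cov\,\Z$. So it remains to bound the variance of a quadratic form in $(\bm B,\bm U)$ with matrix $\bm F$ by $C\|\bm F\|_F^2$.

This bound holds for any vector made of independent centered groups of bounded size and bounded fourth moments. Indeed, the within-group terms are independent, and the terms for different pairs of groups are orthogonal. This handles the part quadratic in $\bm B$, and the conditional variance of the part quadratic in $\bm U$. The conditional mean of the latter has variance at most $C\|\bm F\|_F^2$ by the last hypothesis. Finally, $\E(\bm B^T\bm F_{12}\bm U)^2\le C\,\E|\bm F_{12}^T\bm B|^2\le C\|\bm F\|_F^2$.
\end{proof}

\begin{lem}\label{l:exp}
In the setting of Lemma \ref{l:class}, let $Y$ be independent of $\bS$ and let $\V$ have full column rank. Suppose that $\E[\f y]=\frac29t\bm w$, with $|\bm w|\le1$ and $t>0$ small enough. Then $\Delta=\X^T(\bbeta^M-\hat\bbeta)$ satisfies $\|\Delta\|_4\le Ct$, and
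\begin{equation}\label{eq:first}
\psi_z=-\tfrac29\,t\,\E[z\f]^T\{(\V^T\V)^{-1}+\bGamma\}^{-1}\bm w+O(t^2).
\end{equation}
If $\E[z\f]=\bm0$, then with $\Delta_1=t\,\W^T(\bm I+\V\bGamma\V^T)^{-1}\V\bm w$,
\begin{equation}\label{eq:second}
\psi_z=-\tfrac1{27}\E[z\Delta_1^2]+O(t^3).
\end{equation}
\end{lem}
\begin{proof}
The vector $\bm\mu=\E[\X y]=(0,\bm0,\frac29t\V\bm w)$ has norm at most $t$. Moving from $\hat\bbeta$ to $\hat\bbeta+\bm u$ changes the population loss by at least $-t|\bm u|+|\bm u|^2/9-C|\bm u|^3$. This is positive when $|\bm u|=10t$. By strict convexity, $\bbeta^M$ exists and $\bm u=\bbeta^M-\hat\bbeta$ has norm at most $10t$. Hence $\|\Delta\|_4\le Ct$.

The score equation gives $|\bm\mu-\frac29\E[\X\X^T]\bm u|\le Ct^2$, so $\|\Delta-\Delta_1\|_2\le Ct^2$. Since $\E[zy]=0$, expanding $b'$ at $\theta_0$ gives
\[
\psi_z=-\tfrac29\E[z\Delta]-\tfrac1{27}\E[z\Delta^2]+O(t^3).
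\]
Now \eqref{eq:first} follows from the identity $\V^T(\bm I+\V\bGamma\V^T)^{-1}\V=\{(\V^T\V)^{-1}+\bGamma\}^{-1}$. If $\E[z\f]=\bm0$, then $\E[z\X]=\bm0$ and so $\E[z\Delta]=0$ exactly. Together with $\E|\Delta^2-\Delta_1^2|\le Ct^3$, this gives \eqref{eq:second}.
\end{proof}

The next comparison underlies the information-percolation method of \citet{PW}; see also \citet{AB}. We include its short proof.

\begin{lem}\label{l:erase}
Consider two laws for a finite array of signs, and let $0<\theta^2\le1/2$. In the first experiment, each sign $\sigma$ is observed as $\theta\sigma+N(0,1)$, with independent noises. In the second, each sign is independently revealed with probability $2\theta^2$ and erased otherwise. The Kullback--Leibler divergence between the two output laws is no larger in the first experiment than in the second.
\end{lem}
\begin{proof}
Start with one sign. Let $\mathrm{kl}(x,x')$ be the divergence between signs with means $x$ and $x'$. It is the Bregman divergence of a function with second derivative $1/(1-x^2)$. For $T\in[0,1]$ we have $T^2/(1-T^2x^2)\le T^2/(1-x^2)$, and so $\mathrm{kl}(Tx,Tx')\le T^2\mathrm{kl}(x,x')$.

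For the Gaussian output $W$, the law of $|W|$ does not depend on $x$. Given $|W|$, the sign of $W$ has mean $Tx$, where $T=\tanh(\theta|W|)$. The output divergence is therefore at most $\E[T^2]\,\mathrm{kl}(x,x')\le2\theta^2\mathrm{kl}(x,x')$, which is the divergence under erasure.

For an array, replace the Gaussian channels by erasure channels one at a time. At each step use the chain rule, conditioning on all the other outputs, and apply the one-sign bound to the two conditional input laws.
\end{proof}

\begin{lem}\label{l:chain}
Let $\f_1,\dots,\f_n$ be independent chains \eqref{eq:chain} with fixed parameters $(\zeta_i,\zeta_i',\xi_i)$. Let $\sigma_{kl}$ be independent uniform signs, and observe
\[
W_{ikl}=p_0^{-1/2}\sigma_{kl}f_{ik}+G_{ikl},\qquad i\in[n],\ k\in[2r],\ l\in[p_0],
\]
with independent standard Gaussian $G_{ikl}$. Let $Q$ be the law of this array, and let $Q'$ be its law when every $\xi_i$ is replaced by $0$. If $p_0\ge n\ge2$, then
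\[
\mathrm{KL}(Q\|Q')\le C(r)\{n(n/p_0)^r+(n/p_0)^2\}.
\]
In particular, the divergence tends to zero when $p_0\gtrsim n^a$ and $r(a-1)>1$.
\end{lem}
\begin{proof}
By Lemma \ref{l:erase}, we may instead reveal each label $\sigma_{kl}f_{ik}$ with probability $2/p_0$. The revealed positions form a bipartite graph between observations $i$ and variables $(k,l)$. The graph has the same law under both hypotheses. Given the graph, the labels in different components are independent. Since \eqref{eq:chain} lies in $[1/2,3/2]$, a component with $s$ observations contributes at most $s\log3$ to the divergence.

\emph{A tree with at most $r$ observations contributes nothing.} Take as reference the law under which all $f_{ik}$ and $\sigma_{kl}$ are independent and uniform. The density of the labels in the tree is the reference conditional expectation, given the labels, of the product of \eqref{eq:chain} over its observations.

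Expand this product into monomials. Call the terms $f_1$, $f_{2r}$ and $f_kf_{k+1}$ \emph{links}. In a monomial, each observation supplies either the middle link $f_rf_{r+1}$, or at most one link from each half. Only middle links carry a factor $\xi_i$. So it suffices to show that a monomial containing a middle link has conditional expectation zero.

A \emph{$k$-cluster} is a connected component of the subgraph of the tree formed by all its observations and its variables from block $k$. Flipping every $f_{ik}$ and $\sigma_{kl}$ in one $k$-cluster preserves the labels and the reference law. Hence the conditional expectation vanishes unless, for every $k$-cluster, the monomial contains an even number of its factors $f_{ik}$. Assume that it does.

Form a multigraph whose vertices are the clusters and one extra root. A link $f_{ik}f_{i,k+1}$ is an edge between the $k$-cluster and the $(k+1)$-cluster of $i$. A link $f_{i1}$ or $f_{i,2r}$ is an edge between the corresponding cluster and the root. Every cluster has even degree, and therefore so does the root. Hence the middle link lies on a cycle. There are two cases.
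\begin{itemize}
\item The cycle contains the root. Follow it from the root to the first middle link. It first passes through at least $r$ links from one half. These links and the middle link come from $r+1$ distinct observations, which is too many.
\item The cycle avoids the root. At each of its clusters, the two incident links come from distinct observations. Join these by a path inside the cluster. Distinct clusters share no edge of the bipartite graph, so the paths form a nonempty closed trail. A tree has no such trail.
\end{itemize}
Both cases are impossible, which proves the claim.

\emph{Other components are rare.} Fix an observation $i$. If its component has more than $r$ observations, it contains a tree through $i$ with $r$ other observations, $v\le r$ variables and $r+v$ edges. The expected number of such trees is at most
\[
C\sum_{v\le r}n^rp_0^v(2/p_0)^{r+v}\le C(n/p_0)^r .
\]
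If the component has at most $r$ observations and is not a tree, it contains a cycle together with a path from $i$ to that cycle. This subgraph has $s\in[1,r-1]$ other observations, $v\le r$ variables and $s+v+1$ edges. The expected number of such subgraphs is at most $C\sum_{1\le s<r}(n/p_0)^s/p_0\le Cn/p_0^2$.

The divergence is at most $\log3$ times the expected number of observations in components of these two kinds. Summing over $i$ proves the lemma.
\end{proof}

\end{document}
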